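# The limits of the equivalence between the Kuhn–Tucker and Lagrangian conditions for invex set-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For pseudo-Lipschitz set-valued data that are invex on a set $A$, Song (1997) asserted that a Kuhn–Tucker condition in terms of Clarke derivatives is equivalent to a vector-valued Lagrangian condition. This fails in general, because only the first condition depends on the data outside $A$. We ask when the equivalence can be recovered by changing those data, keeping them pseudo-Lipschitz. For a pointed closed convex constraint cone $Q\ne\{0\}$ in a reflexive space $Z$, this is possible for all problems if and only if $\operatorname{int}Q\neq\emptyset$. The worst-case factor by which the pseudo-Lipschitz modulus must grow is exactly $\inf\{\|d\| \mid d+B_Z\subset Q\}$. The lower bound holds already in three variables.

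**Keywords:** Invex set-valued function, Kuhn–Tucker condition, Lagrangian condition, Clarke derivative, Lipschitz extension.

## 1. Introduction

This paper concerns the sufficiency of the Kuhn–Tucker condition in set-valued vector optimization with a cone constraint and a constraint $x\in A$. Multiplier rules based on Clarke derivatives were given by Corley (1988). The invex theory was developed by Sach and Craven (1991) and Sach, Yen and Craven (1994). Proposition 3 of Song (1997) states that, if the restriction of the data to $A$ is invex, the Kuhn–Tucker condition is equivalent to the existence of an operator Lagrange multiplier. It does not require the constraint cone $Q$ to have interior points.

A simple example shows that this statement cannot hold literally, since Clarke derivatives depend on the data outside $A$. Those data have no bearing on the optimization problem, so one may hope to choose them well. For real functions, the generalized gradient of the extension of McShane (1934) was studied by Hiriart-Urruty (1980). Di Marino, Gigli and Pratelli (2020) and De Ponti and Somaglia (2025) found extensions preserving local Lipschitz constants and slopes, with an arbitrarily small loss in the global constant. Maps from subsets of $\mathbb R^n$ into any Banach space have Lipschitz extensions with a loss depending only on $n$ (Johnson, Lindenstrauss and Schechtman, 1986). On the negative side, Gargiulo and Ok (2026) showed that order-preserving extensions with no loss need not exist. We know of no earlier lower bound for extensions that are only required to make a multiplier rule sufficient.

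We prove such a bound, and it is exact in reflexive spaces. In three variables, $m$ inequality constraints measured in the $p$-norm can force a loss of $m^{1/p}$. For the positive cone of $L^p[0,1]$, $1\le p<\infty$, we construct an invex problem with a nonoptimal point that satisfies the Kuhn–Tucker condition for *every* pseudo-Lipschitz extension of the data. A second construction, in which the objective depends on the extension, uses convex data satisfying Song's constraint qualification. It also covers the limiting and Michel–Penot subdifferentials. Song's duality theorem for weak minima remains valid, as we explain in Remark 1.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real normed spaces, and $S\subset Y$, $Q\subset Z$ are pointed closed convex cones different from $\{0\}$, with $\operatorname{int}S\ne\emptyset$. Their dual cones are $S^+$ and $Q^+$. The closed unit ball of $Z$ is $B_Z$. For set-valued functions $F:X\to Y$ and $G:X\to Z$ and a set $A\subset X$, consider

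$$\min F(x)\quad\text{s.t. } x\in A,\quad G(x)\cap(-Q)\ne\emptyset. \tag{1}$$

Fix a base point $x_0\in A$, $y_0\in F(x_0)$, $z_0\in G(x_0)\cap(-Q)$. The pair $(x_0,y_0)$ is a weak minimum solution if $F(x)$ misses $y_0-\operatorname{int}S$ for every feasible $x$. It is a local one if this holds for feasible $x$ near $x_0$. Put
$$\hat F=F+S,\qquad \hat G=G+Q,\qquad \hat H=\hat F\times\hat G.$$
A restriction to $A$ has empty values outside $A$.

The Clarke tangent cone $C_M(p)$ consists of the vectors $v$ such that, whenever $p_k\to p$ in $M$ and $t_k\downarrow0$, there are $v_k\to v$ with $p_k+t_kv_k\in M$. It is a closed convex cone. We write $C_A$ for $C_A(x_0)$. The derivative $C\hat G$ is the set-valued function with graph $C_{\operatorname{gr}\hat G}(x_0,z_0)$. Other derivatives are likewise taken at the base point.

The function $\hat G$ is pseudo-Lipschitz with constant $l$ if there are neighborhoods $U$ of $x_0$ and $V$ of $z_0$ such that
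$$\hat G(x)\cap V\subset\hat G(x')+l\|x-x'\|B_Z\qquad(x,x'\in U).$$
The infimum of these constants is $\operatorname{lip}\hat G$. A set-valued function is $l$-Lipschitz if this inclusion holds for it with $U=X$ and $V=Z$.

We call (1) *admissible* if $\hat F$ and $\hat G$ are pseudo-Lipschitz and $(F\times G)|_A$ is invex at the base point, that is,
$$\hat H(A)-(y_0,z_0)\subset\overline{C(\hat H|_A)(X)}. \tag{2}$$
These are the hypotheses of Proposition 3 of Song (1997). Condition (2) holds whenever $\hat H|_A$ has a convex graph. The two conditions compared in that proposition are the following.

**(KT)** There are $y^*\in S^+\setminus\{0\}$ and $z^*\in Q^+$ with $\langle z^*,z_0\rangle=0$ and $\langle y^*,y\rangle+\langle z^*,z\rangle\ge0$ for all $(y,z)\in C\hat H(C_A)$.

**(L)** There is a continuous linear $\Lambda:Z\to Y$, with $\Lambda(Q)\subset S$ and $\Lambda z_0=0$, such that $(x_0,y_0)$ is a weak minimum solution of $\min_{x\in A}(F+\Lambda G)(x)$.

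A *representation* of an admissible problem is a pair $(F',G')$ of set-valued functions on $X$ that agrees with $(F,G)$ on $A$ and has $\hat F'$ and $\hat G'$ pseudo-Lipschitz. Passing to a representation changes neither (1), nor (2), nor (L). A representation is *exact* if (KT) for $(F',G')$ is equivalent to (L).

The first two lemmas are known (see Sach and Craven, 1991, and Song, 1997). We include proofs because the direction of each inclusion matters here.

**Lemma 1** *Let $\hat F$ and $\hat G$ be pseudo-Lipschitz.*

(a) $C\hat H(u)=C\hat F(u)\times C\hat G(u)$.

(b) *If $u\in C_A$, then $C\hat H(u)\subset C(\hat H|_A)(u)$, and likewise for $\hat F$ and $\hat G$.*

(c) *If $(y,z)\in C(\hat H|_A)(u)$, then $u\in C_A$, $y\in C(\hat F|_A)(u)$ and $z\in C(\hat G|_A)(u)$.*

**Proof.** Let $z\in C\hat G(u)$, let $(x_k,z_k)\to(x_0,z_0)$ in $\operatorname{gr}\hat G$, and let $t_k\downarrow0$. By the pseudo-Lipschitz property,
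$$z_k+t_kz+o(t_k)\in\hat G(x_k+t_ku_k)\quad\text{for any prescribed sequence }u_k\to u. \tag{3}$$
The same holds for $\hat F$. This gives (b) and the inclusion $\supset$ in (a).

Also, for any $x_k\to x_0$ and large $k$ we can choose $y_k\in\hat F(x_k)$ and $z_k\in\hat G(x_k)$ tending to $y_0$ and $z_0$. Thus test sequences in $A$, $\operatorname{gr}\hat F|_A$ or $\operatorname{gr}\hat G|_A$ lift to test sequences in $\operatorname{gr}\hat H|_A$. This proves (c), and the case $A=X$ completes (a). ∎

**Lemma 2** *If an admissible problem satisfies* (L), *then $(x_0,y_0)$ is a weak minimum solution of* (1), *and every representation satisfies* (KT).

**Proof.** The first assertion follows from $\Lambda(-Q)\subset-S$. For the second, (L) gives $y+\Lambda z\notin-\operatorname{int}S$ for all $(y,z)\in\hat H(A)-(y_0,z_0)$. By Lemma 1(b), the same is true on the convex cone $C\hat H'(C_A)$. Separate the image of this cone under $(y,z)\mapsto y+\Lambda z$ from $-\operatorname{int}S$ by some $y^*\in S^+\setminus\{0\}$, and take $z^*=y^*\circ\Lambda$. ∎

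Our bounds involve two constants:
$$\alpha(Q)=\sup\Big\{\sum_{j=1}^N\|z_j^*\|\ \Big|\ N\ge1,\ z_j^*\in Q^+,\ \Big\|\sum_{j=1}^Nz_j^*\Big\|\le1\Big\},$$
$$\beta(Q)=\inf\{\|d\|\mid d+B_Z\subset Q\}.$$
Clearly $\beta(Q)<\infty$ if and only if $\operatorname{int}Q\neq\emptyset$. The next fact belongs to the classical duality theory of ordered spaces (compare Asimow, 1969).

**Lemma 3** *We have $\alpha(Q)\le\beta(Q)$, with equality if $Z$ is reflexive.*

**Proof.** The inclusion $d+B_Z\subset Q$ is equivalent to $\langle z^*,d\rangle\ge\|z^*\|$ for all $z^*\in Q^+$. Summing over the $z_j^*$ gives the inequality. If $\alpha(Q)<\infty$, the convex hull of the unit vectors of $Q^+$ misses the open ball of radius $1/\alpha(Q)$. Separation gives $d\in Z^{**}$ with $\|d\|\le\alpha(Q)$ that is at least $1$ on this hull. If $Z$ is reflexive, then $d\in Z$. ∎

Both constants equal $m^{1/p}$ for the nonnegative cone of $\ell_p^m$. They equal $\sqrt m$ for the positive semidefinite $m\times m$ matrices with the Frobenius norm. In $\ell_p$ and $L^p[0,1]$, $1\le p<\infty$, $N$ disjointly supported functionals give $\alpha(Q)\ge N^{1/p}$ for the nonnegative cone, so $\alpha(Q)=\infty$.

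Finally, suppose that $\varphi_j\ge0$ are $l$-Lipschitz functions on $\mathbb R^3$, no two of which are positive at the same point. Then
$$\sum_j|\varphi_j(x)-\varphi_j(x')|\le l\|x-x'\|. \tag{4}$$
Indeed, if different functions are positive at $x$ and $x'$, split the segment $[x,x']$ at a point where all of them vanish.

## 3. Main results

We first show that the given representation need not be exact.

**Example 1** Let $X=Y=Z=\mathbb R$, $S=Q=\mathbb R_+$, $A=[0,1]$, $F(x)=-|x|$, $G(x)=-1$ and $x_0=0$. The data are affine on $A$, so the problem is admissible. Since $C\hat F(u)=[|u|,\infty)$, condition (KT) holds with $(y^*,z^*)=(1,0)$. But $0$ is not a minimizer, so (L) fails.

Here $C(\hat F|_A)(1)=[-1,\infty)$, so the inclusion in Lemma 1(b) is strict. Lemma 1 of Song (1997) states it as an equality, and the proof of his Proposition 3 uses the reverse inclusion.

When $Q$ has interior points, a set-valued form of McShane's formula removes the difficulty.

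**Theorem 1** *Let $\operatorname{int}Q\ne\emptyset$ and $\delta>0$. Every admissible problem has an exact representation with*
$$\operatorname{lip}\hat G'\le\beta(Q)\operatorname{lip}\hat G+\delta .$$

**Proof.** Choose $d$ with $d+B_Z\subset Q$, and numbers $l'>l>\operatorname{lip}\hat G$, such that $l'\|d\|$ does not exceed the stated bound. Let $U,V$ be neighborhoods corresponding to $l$, and let $\Gamma=\operatorname{gr}\hat G|_A$. By the choice of $d$,
$$w+l\|x-a\|d\in\hat G(x)\quad\text{for }(a,w)\in\Gamma\cap(U\times V),\ x\in U. \tag{5}$$
Put $\kappa=(l'+l)/(l'-l)$ and
$$E(x)=\{w+l'\|x-a\|d\mid (a,w)\in\Gamma,\ \|x-a\|\le\kappa\|x-x_0\|\}.$$
If a point of $\operatorname{gr}E$ tends to $(x_0,z_0)$, then so does any pair $(a,w)$ that produces it. Hence (5), together with the choice $a=x$, shows that $\operatorname{gr}E|_A$ and $\Gamma$ coincide near $(x_0,z_0)$. Define $G'=G$ on $A$ and $G'=E$ elsewhere. Since $E+Q=E$, the graphs of $\hat G'$ and $E$ coincide near $(x_0,z_0)$.

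We claim that
$$w+l'\|x-a\|d\in E(x)\quad\text{for all }(a,w)\in\Gamma\cap(U\times V),\ x\in X. \tag{6}$$
Only the case $\|x-a\|>\kappa\|x-x_0\|$ needs proof. In that case
$$l'\|x-a\|-l\|a-x_0\|\ge(l'-l)\|x-a\|-l\|x-x_0\|\ge l'\|x-x_0\|.$$
By (5) at $x_0$, the vector in (6) lies in $\hat G(x_0)+l'\|x-x_0\|d\subset E(x)$.

Keeping $(a,w)$ fixed in (6) and varying $x$ gives $\operatorname{lip}\hat G'\le l'\|d\|$.

Next let $(u,v)\in C_\Gamma(x_0,z_0)$ and $t_k\downarrow0$. Let $(x_k,z_k)\to(x_0,z_0)$ in $\operatorname{gr}E$, produced by pairs $(a_k,w_k)$. There are $(u_k,v_k)\to(u,v)$ with $(a_k,w_k)+t_k(u_k,v_k)\in\Gamma$. Translating $x_k$ and $a_k$ by the same vector preserves their distance, so (6) gives $z_k+t_kv_k\in E(x_k+t_ku_k)$ for large $k$. Therefore
$$C(\hat G|_A)(u)\subset C\hat G'(u)\qquad(u\in X). \tag{7}$$

Construct $F'$ in the same way, using $\operatorname{int}S\neq\emptyset$. Lemma 1(c), (7) and Lemma 1(a) give $C(\hat H|_A)(X)\subset C\hat H'(C_A)$.

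We can now finish as in Song (1997). If $(y^*,z^*)$ satisfies (KT) for $(F',G')$, then (2) yields $\langle y^*,y-y_0\rangle+\langle z^*,z\rangle\ge0$ on $\hat H(A)$. Choose $e\in\operatorname{int}S$ with $\langle y^*,e\rangle=1$. Then (L) holds with $\Lambda z=\langle z^*,z\rangle e$. The converse is Lemma 2. ∎

**Remark 1** Theorems 2 and 3 of Song (1997) assume $\operatorname{int}Q\ne\emptyset$, and they remain true. By Lemma 1(b) and (7), his constraint qualification
$$0\in\operatorname{int}\overline{z_0+C\hat G(C_A)} \tag{8}$$
passes from $G$ to $G'$. His condition on domains is automatic, since the analogue of (5) for $\hat F'$ on $X$ gives $\operatorname{dom}C\hat F'=X$. At a local weak minimum solution, his Propositions 1 and 2 therefore give (KT) for $(F',G')$. Exactness gives (L), which is all that his duality argument needs.

We come to the main result. Here $\mathbb R^3$ carries the Euclidean norm, and $Z$ is any normed space.

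**Theorem 2** *Let $\delta>0$ and $e\in\operatorname{int}S$. There is an admissible problem on $X=\mathbb R^3$, with base point $(0,0,0)$, such that:*

(a) *$A$ is the epigraph of a $\delta$-Lipschitz function on $\mathbb R^2$, $F(x)=-(x_2+x_1^2)e$, and $G$ is $(1+\delta)$-Lipschitz with nonempty bounded convex values;*

(b) *$(0,0)$ is not a local weak minimum solution of* (1);

(c) *every representation with $\operatorname{lip}\hat G'<\alpha(Q)$ satisfies* (KT).

*In particular, if $\alpha(Q)=\infty$, this problem has no exact representation.*

The idea is to give $A$ many shallow dips along a staircase, with a different value of $G$ at each corner. If (KT) fails, the graph of $\hat G'$ has tangent directions leading from one point just below $A$ almost to every corner. A single element of $\hat G'$ at that point must then nearly dominate all the corner values.

**Proof.** Write $x=(\xi,x_3)$ with $\xi=(x_1,x_2)$, and put $n=(0,0,1)$. Inequalities and positive parts of vectors are taken coordinatewise, and $|\cdot|_\infty$ is the maximum norm.

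Since $Q$ is closed, pointed and nonzero, there are $q\in Q$ and $q^*\in Q^+$ with $\|q^*\|=1$ and $\langle q^*,q\rangle=2$. Put $W=q+B_Z$, so that $q^*\ge1$ on $W$. Let $\varepsilon\in(0,1)$ be small.

A *test family* is a finite family $(z_j^*,w_j)_{j=1}^N$ in $Q^+\times B_Z$ with $\|\sum_jz_j^*\|\le1$. Its *value* is $\sum_j\langle z_j^*,w_j\rangle$. Select countably many test families whose values have supremum $\alpha(Q)$. A *pattern* is a selected family together with a positive integer $\mu$. List the patterns in a sequence in which each occurs infinitely often.

*Step 1. One block.* For the $k$th pattern put
$$b_j=(\mu-2j,\,2j),\qquad j=1,\dots,N.$$
Choose $R_k\ge k(N+1)$ with $R_k\ge\max_j\|b_j\|$. Suppressing $k$ in the auxiliary functions, define
$$\zeta(\xi)=\min\{1,(2-\|\xi\|/R_k)_+\},\qquad \chi_j(\xi)=\varepsilon\zeta(\xi)\big(1-|(b_j-\xi)_+|_\infty\big)_+,$$
$$\psi_j(x)=\big(\min\{\varepsilon,-x_3\}-\varepsilon|(\xi-b_j)_+|_\infty\big)_+,\qquad \varphi_j(x)=\min\{\chi_j(\xi),\psi_j(x)\}.$$
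The block consists of
$$\omega_k=\max_j\chi_j,\qquad A_k=\{x\mid x_3\ge-\omega_k(\xi)\},$$
$$P_k(x)=\varepsilon(N+1)\zeta(\xi)q+\sum_{j=1}^N[\varphi_j(x),\chi_j(\xi)]\,w_j .$$
For $\|\xi\|\ge2R_k$ we have $\omega_k=0$ and $P_k=\{0\}$. Since $0\le\chi_j\le\varepsilon\zeta$,
$$P_k(x)+\omega_k(\xi)B_Z\subset\varepsilon(N+1)\zeta(\xi)W. \tag{9}$$
For $i\ne j$, the point $b_i$ exceeds $b_j$ by at least $2$ in one coordinate. Also, the second coordinate of each $b_j$ is at least $2$. Hence
$$\begin{aligned}\omega_k(0)&=0,& P_k(0)&=\{\varepsilon(N+1)q\},\\ \omega_k(b_j)&=\varepsilon,& P_k(b_j,-\varepsilon)&=\{\varepsilon(N+1)q+\varepsilon w_j\}.\end{aligned} \tag{10}$$

We need Lipschitz bounds independent of $N$. Each $\chi_j$, and hence $\omega_k$, is $2\varepsilon$-Lipschitz. Each $\varphi_j$ is $(1+\varepsilon)$-Lipschitz and is positive only where $|\xi-b_j|_\infty<1$. These regions are disjoint, so (4) applies.

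The last factor of $\chi_j$ is the minimum of two $1$-Lipschitz functions, one of $x_1$ and one of $x_2$. Each varies only on the unit interval ending at the corresponding coordinate of $b_j$. In each coordinate these intervals are disjoint as $j$ varies. Thus
$$\sum_j|\chi_j(\xi)-\chi_j(\xi')|\le(2\varepsilon+\varepsilon N/R_k)\|\xi-\xi'\|\le3\varepsilon\|\xi-\xi'\|.$$
It follows that $P_k$ is $(1+(4+\|q\|)\varepsilon)$-Lipschitz.

We also need approximate monotonicity. First, $\varphi_j=\psi_j$ on $A_k$. To see this, let $x\in A_k$ with $\psi_j(x)>0$. Then $\xi<b_j+(1,1)$, so $\chi_i(\xi)=0$ for $i\ne j$, and
$$\chi_j(\xi)=\omega_k(\xi)\ge-x_3\ge\psi_j(x).$$
Consequently $\varphi_j$ is nonincreasing on $A_k$. Moreover, $\chi_j(\xi')\ge\chi_j(\xi)-\varepsilon\|\xi'-\xi\|/R_k$ for $\xi\le\xi'$. With $\eta_k=(1+\|q\|)/k$, we obtain
$$\begin{aligned}\omega_k(\xi')&\ge\omega_k(\xi)-\eta_k\|\xi'-\xi\| &&(\xi\le\xi'),\\ P_k(x)&\subset P_k(x')+\eta_k\|\xi'-\xi\|B_Z&&(x\le x',\ x,x'\in A_k).\end{aligned} \tag{11}$$

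*Step 2. The problem.* Put $c^k=(4^{-k},0)$, $a^k=(c^k,0)$ and $t_k=4^{-k}/(4R_k)$. The closed discs $D_k$ with center $c^k$ and radius $2R_kt_k=4^{-k}/2$ are pairwise disjoint. Define
$$\omega(\xi)=\sum_kt_k\,\omega_k\Big(\frac{\xi-c^k}{t_k}\Big),\qquad P(x)=\sum_kt_k\,P_k\Big(\frac{x-a^k}{t_k}\Big).$$
The $k$th terms vanish unless $\xi\in\operatorname{int}D_k$. Along a segment, they change only on the part lying over $D_k$, and the lengths of these parts add up to at most the length of the segment. Hence $\omega$ and $P$ satisfy the Lipschitz bounds of Step 1.

For the same reason, (11) has the following consequence. Given $\eta>0$, there is a ball about $0$ in which, for $x\le x'$,
$$\begin{aligned}\omega(\xi')&\ge\omega(\xi)-\eta\|\xi'-\xi\|,\\ P(x)&\subset P(x')+\eta\|\xi'-\xi\|B_Z\quad\text{if }[x,x']\subset A,\end{aligned} \tag{12}$$
where
$$A=\{x\mid x_3\ge-\omega(\xi)\}.$$

Now put
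$$g(x)=\|\xi\|-x_1+|x_3|,\qquad h(x)=(x_3+\omega(\xi))_+,$$
$$G(x)=\varepsilon g(x)q+\varepsilon h(x)B_Z+P(x).$$
The function $g$ is nonnegative and sublinear, and $G(0)=\{0\}$. The Lipschitz constant of $G$ is at most $1+O(\varepsilon)$, with the implied constant depending only on $\|q\|$. So (a) holds for small $\varepsilon$.

At points of the positive $x_1$-axis between the discs, we have $x\in A$, $G(x)=\{0\}$ and $F(x)=-x_1^2e$. These points accumulate at $0$, which proves (b).

Since $h\le g+\omega$, (9) gives $G(x)\subset(\varepsilon g(x)+\pi(x))W$ for some $\pi(x)\ge0$. Therefore
$$G(x)\subset\mathbb R_+W,\qquad \langle q^*,z\rangle\ge\varepsilon g(x)\quad\text{for all }z\in\hat G(x). \tag{13}$$

*Step 3. Invexity.* Let $u\in\mathbb R^3_+$, $b\in B_Z$ and $v=\varepsilon g(u)q+\varepsilon u_3b$. We claim that
$$(-u_2e,\,v)\in C(\hat H|_A)(u). \tag{14}$$
Fix $\eta>0$. For $x\in A$ near $0$ and small $t>0$, put $x'=x+tu+t\eta\|u\|n$. The first line of (12) shows that $[x,x']\subset A$ and $h(x')\ge h(x)+tu_3$. Sublinearity gives $g(x')\le g(x)+tg(u)+t\eta\|u\|$. Using $q\in Q$ and the second line of (12), we get
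$$\hat G(x)+tv\subset\hat G(x')+t\eta\|u\|(1+\|q\|)B_Z.$$
Also $F(x')=F(x)-tu_2e+o(t)$ as $x\to0$ and $t\downarrow0$. Since $\eta$ is arbitrary, (14) follows.

The closed convex cone $K=\overline{C(\hat H|_A)(X)}$ contains $S\times Q$. Taking $u=(s,1,0)$ in (14) and letting $s\to+\infty$ gives $(-e,0)\in K$. As $S-\mathbb R_+e=Y$, it follows that $Y\times\{0\}\subset K$. Taking $u=n$ gives $\{0\}\times W\subset K$. By (13), $\hat H(A)\subset K$. Thus the problem is admissible.

*Step 4. Tangent directions forced by the failure of* (KT). Let $(F',G')$ be a representation for which (KT) fails, and let $L$ be a pseudo-Lipschitz constant of $\hat G'$. We must show that $L\ge\alpha(Q)$.

Choose $y^*\in S^+$ with $\langle y^*,e\rangle=1$. The convex cone
$$\{(\langle y^*,y\rangle,z)\mid(y,z)\in C\hat H'(C_A)\}$$
contains $\{0\}\times Q$. Its closure contains $(-1,0)$. Otherwise, separation would give $\rho>0$ and $z^*\in Q^+$ such that $(\rho y^*,z^*)$ satisfies (KT).

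Hence there are $u^i\in C_A$ and $(y^i,v^i)\in C\hat H'(u^i)$ with $\langle y^*,y^i\rangle\to-1$ and $v^i\to0$. By Lemma 1(b), the vectors $(u^i,y^i,v^i)$ are tangent to $\operatorname{gr}\hat H'|_A=\operatorname{gr}\hat H|_A$. The formula for $F$ and (13) then give
$$\langle y^*,y^i\rangle\ge-u^i_2,\qquad\langle q^*,v^i\rangle\ge\varepsilon g(u^i).$$
In particular $\liminf u_2^i\ge1$. Dividing by $u_2^i$, we may assume that $u^i=(s_i,1,r_i)$, while still $v^i\to0$ and $g(u^i)\to0$. This forces
$$s_i\to+\infty,\qquad r_i\to0.$$
By Lemma 1(a), $(u^i,v^i)$ belongs to the closed convex cone $T=\operatorname{gr}C\hat G'$. Dividing by $s_i$ and passing to the limit gives $((1,0,0),0)\in T$.

*Step 5. The estimate.* Fix a selected test family, an index $i$ with $s_i>0$, and an integer $\mu\ge2N(1+s_i)$. For the points $b_j$ of this pattern,
$$\big((b_j,2jr_i),\,2jv^i\big)=2j(u^i,v^i)+(\mu-2j-2js_i)\big((1,0,0),0\big)\in T. \tag{15}$$
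Let $k\to\infty$ through the occurrences of the pattern. Put $z_k=\varepsilon t_k(N+1)q$ and $p^{k,j}=a^k+t_k(b_j,-\varepsilon)$. By (10), the points $a^k$ and $p^{k,j}$ lie in $A$, and $h$ vanishes at them. Therefore
$$z_k\in\hat G'(a^k),\qquad\hat G'(p^{k,j})\subset z_k+\varepsilon t_kw_j+Q. \tag{16}$$

Consider the point $x^k=a^k-\varepsilon t_kn$, which lies below $A$. For large $k$ there is $z_k'\in\hat G'(x^k)$ with $\|z'_k-z_k\|\le L\varepsilon t_k$. Since $(x^k,z_k')\to(0,0)$, (3) and (15) give, for each $j$,
$$z_k'+2jt_kv^i+o(t_k)\in\hat G'\big(p^{k,j}+2jt_kr_in\big).$$
Move the argument to $p^{k,j}$ using the pseudo-Lipschitz property, and apply (16). This yields
$$\operatorname{dist}(z_k'-z_k,\ \varepsilon t_kw_j+Q)\le t_k(\sigma_i+o(1)),\qquad\sigma_i=2N(\|v^i\|+L|r_i|).$$
Apply $z_j^*\in Q^+$ and sum over $j$. As $\|\sum_jz_j^*\|\le1$,
$$L\varepsilon\ \ge\ \frac1{t_k}\Big\langle\sum_jz_j^*,\,z_k'-z_k\Big\rangle\ \ge\ \varepsilon\sum_j\langle z_j^*,w_j\rangle-(\sigma_i+o(1))\sum_j\|z_j^*\|.$$
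Let first $k\to\infty$ and then $i\to\infty$. Since $\sigma_i\to0$, the constant $L$ is at least the value of the test family. Hence $L\ge\alpha(Q)$, which proves (c). The last assertion follows from (b), (c) and Lemma 2. ∎

Let $\lambda(Q)$ be the infimum of the numbers $\lambda$ such that every admissible problem with $\operatorname{lip}\hat G\le1$, on any normed space $X$, has an exact representation with $\operatorname{lip}\hat G'\le\lambda$. We put $\lambda(Q)=\infty$ if there is no such number.

**Corollary 1** *We have $\alpha(Q)\le\lambda(Q)\le\beta(Q)$. If $Z$ is reflexive, then*
$$\lambda(Q)=\inf\{\|d\|\mid d+B_Z\subset Q\},$$
*and the following statements are equivalent:*

(i) *every admissible problem has an exact representation;*

(ii) *every admissible problem on $\mathbb R^3$ has an exact representation;*

(iii) $\operatorname{int}Q\ne\emptyset$.

**Proof.** Theorem 1 gives $\lambda(Q)\le\beta(Q)$ and (iii)⇒(i). Apply Theorem 2, divide $G$ by $1+\delta$, and let $\delta\to0$. This gives $\lambda(Q)\ge\alpha(Q)$. Theorem 2 also shows that (ii) implies $\alpha(Q)<\infty$. Lemma 3 completes the proof. ∎

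Next we ask for one extension of the constraint that works for all linear objectives. The obstruction then occurs even for convex single-valued data satisfying (8), and smaller subdifferentials do not remove it.

For $\varphi:\mathbb R^3\to\mathbb R$ Lipschitz near $0$, the subdifferential of Michel and Penot (1984) at $0$ has support function
$$\varphi^\diamond(u)=\sup_v\limsup_{t\downarrow0}\frac{\varphi(tv+tu)-\varphi(tv)}t .$$
It is contained in the Clarke subdifferential, which is the convex hull of the limiting subdifferential (see Rockafellar and Wets, 1998).

**Theorem 3** *Let $1\le p<\infty$, $m\in\mathbb N\cup\{\infty\}$ and $0<\varepsilon<1$. Let $Z=\ell_p^m$ with its nonnegative cone $Q$, let $Y=\mathbb R$, $S=\mathbb R_+$, and*
$$A=\{(\xi,x_3)\in\mathbb R^3\mid x_3\ge\varepsilon\|\xi\|\}.$$
*There is a single-valued, positively homogeneous, $(1+3\varepsilon)$-Lipschitz map $G:\mathbb R^3\to Z$ whose coordinates are convex on $A$, which satisfies* (8) *at the origin, and which has the following properties.*

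(a) *Suppose that a set-valued $G'$ agrees with $G$ on $A$ and $\operatorname{lip}\hat G'<(1-\varepsilon)m^{1/p}$. Then there is a linear function $f$, unbounded below on the feasible set, such that $(f,G')$ satisfies* (KT) *at the origin.*

(b) *Suppose moreover that $G'$ is single-valued and Lipschitz near $0$ with constant less than $(1-\varepsilon)m^{1/p}$. Let $\partial$ be the Michel–Penot, limiting or Clarke subdifferential. Then there are an index $j$ and a linear $f$, unbounded below on the feasible set, with $0\in f+\partial G'_j(0)$.*

**Proof.** For each coordinate $j$ choose a unit vector $\theta_j\in\mathbb R^2$ and $c_j\in[1/2,1)$, so that the sectors $\{\xi\mid\langle\theta_j,\xi\rangle>c_j\|\xi\|\}$ are pairwise disjoint. Define $\tau_j$ by $\varepsilon\tau_j(1/c_j-1)=1$, and put $\gamma_j=2^{-j}\varepsilon/(1+\tau_j)$. Let
$$g_j(x)=\big(\varepsilon\langle\theta_j,\xi\rangle/c_j-\max\{x_3,\varepsilon\|\xi\|\}\big)_+,\qquad G_j(x)=g_j(x)-\gamma_jx_3 .$$
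Each $g_j$ is $(1+2\varepsilon)$-Lipschitz, convex on $A$, and positive only over the $j$th sector. By (4), $G$ is $(1+3\varepsilon)$-Lipschitz.

With $n=(0,0,1)$ and $\gamma=(\gamma_j)$, we have $G(x+tn)\le G(x)-t\gamma$ for $t\ge0$. Hence $C\hat G(C_A)$ contains $Q-\mathbb R_+\gamma$, which is dense in $Z$. This proves (8).

Put $u^j=(\tau_j\theta_j,\varepsilon\tau_j/c_j)$. Every $g_i$ vanishes at $u^j$, so the ray $\mathbb R_+u^j$ is feasible. Furthermore,
$$u^j-n=(\tau_j\theta_j,\varepsilon\tau_j)\in A,\qquad G_j(u^j-n)=1-\gamma_j\varepsilon\tau_j\ge1-\varepsilon. \tag{17}$$

(a) Let $L<(1-\varepsilon)m^{1/p}$ be a pseudo-Lipschitz constant of $\hat G'$. For small $t>0$, choose $z(t)\in\hat G'(-tn)$ with $\|z(t)\|\le Lt$. If $0\in C\hat G'(u^j)$ for all $j$, then (3) and (17) give
$$\liminf_{t\downarrow0}z_j(t)/t\ge1-\varepsilon\quad\text{for every }j. \tag{18}$$
This implies $L\ge(1-\varepsilon)m^{1/p}$, a contradiction.

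So some $(u^j,0)$ lies outside $\operatorname{gr}C\hat G'$. Separation gives a functional $(f,z^*)$ that is nonnegative on this cone and has $f(u^j)<0$. The cone contains $\{0\}\times Q$, so $z^*\in Q^+$. By Lemma 1(a), the pair $(1,z^*)$ satisfies (KT). The function $f$ is unbounded below on $\mathbb R_+u^j$.

(b) If $(G_j')^\diamond(u^j)\le0$ for all $j$, take $v=-n$ in the definition of this derivative. By (17), we obtain (18) for $z(t)=G'(-tn)$, which is again impossible. Hence, for some $j$, each of the three subdifferentials of $G_j'$ at $0$ contains an $x^*$ with $\langle x^*,u^j\rangle>0$. Take $f=-x^*$. ∎

**Remark 2** For finite $m$, the constraint in Theorem 3 satisfies the Slater condition, since $G(n)=-\gamma$. Theorem 1 shows that the factor $m^{1/p}$ in part (a) is optimal, because the function $G'$ constructed there does not depend on the objective.

**Remark 3** The bounds in Corollary 1 also settle the nonnegative cones of $\ell_1$ and $L^1[0,1]$, where $\lambda(Q)=\infty$, and those of $C[0,1]$ and $L^\infty[0,1]$, where $\lambda(Q)=1$. They do not determine $\lambda(Q)$ in every nonreflexive space. For instance, the nonnegative cone of $c_0$ has $\alpha(Q)=1$ and $\beta(Q)=\infty$. We also leave open whether three variables are needed in Theorem 2.

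## References

ASIMOW, L. (1969) Directed Banach spaces of affine functions. *Trans. Amer. Math. Soc.*, 143, 117–132.

CORLEY, H.W. (1988) Optimality conditions for maximizations of set-valued functions. *J. Optim. Theory Appl.*, 58, 1–10.

DE PONTI, N. and SOMAGLIA, J. (2025) Global Lipschitz extension preserving the slope. arXiv:2507.20642.

DI MARINO, S., GIGLI, N. and PRATELLI, A. (2020) Global Lipschitz extension preserving local constants. arXiv:2007.10011.

GARGIULO, E. and OK, E.A. (2026) Order-preserving extensions of Hadamard space-valued Lipschitz maps. arXiv:2603.03549.

HIRIART-URRUTY, J.-B. (1980) Extension of Lipschitz functions. *J. Math. Anal. Appl.*, 77, 539–554.

JOHNSON, W.B., LINDENSTRAUSS, J. and SCHECHTMAN, G. (1986) Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*, 54, 129–138.

MCSHANE, E.J. (1934) Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 837–842.

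MICHEL, P. and PENOT, J.-P. (1984) Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes. *C. R. Acad. Sci. Paris*, 298, 269–272.

ROCKAFELLAR, R.T. and WETS, R.J.-B. (1998) *Variational Analysis.* Springer, Berlin.

SACH, P.H. and CRAVEN, B.D. (1991) Invexity in multifunction optimization. *Numer. Funct. Anal. Optim.*, 12, 383–394.

SACH, P.H., YEN, N.D. and CRAVEN, B.D. (1994) Generalized invexity and duality theories with multifunctions. *Numer. Funct. Anal. Optim.*, 15, 131–153.

SONG, W. (1997) Optimality conditions and Lagrangian duality for vector optimization of invex set-valued functions. *Control and Cybernetics*, 26, No. 1.
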